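\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\hT}{\mathcal{T}}
\newcommand{\hE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kb}{\bar K}

\begin{document}
\title{Online Demand Shaping Without Valley Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantees for online demand shaping assume that deferrable traffic can always make the forecast profile perfectly flat. We remove this assumption. For interruptible applications with arbitrary arrival times and deadlines, we design an online algorithm whose expected traffic variance over $T$ timeslots exceeds the offline optimum by $O(\sigma^2(\Kb/T)\ln(eT/\Kb))$. Here $\sigma$ measures the prediction error and $\Kb$ is the expected number of valleys in the offline solution. The constant is absolute, and the inputs may be nonstationary and correlated Lipschitz functions of Gaussian noise. We show that the bound is order-optimal for every number of valleys up to $T/2$, and we give a lower bound for individual instances. The standard shrinking horizon algorithm does not attain the bound: its gap can stay of order $\sigma^2$ with a single valley. Our algorithm fixes its water levels in advance, and uses causal transport of measure to turn the observed traffic into a nearby scenario for which those levels are correct.
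\end{abstract}

\begin{IEEEkeywords}
Demand shaping, online algorithm, deferrable applications, valley filling, regret, transportation inequality.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Cellular networks and power grids are sized for their busiest hour, yet both carry demand that could wait. A backup or a battery charge only has to finish by some deadline. Demand shaping uses the slack of such deferrable applications (DAs) to flatten the aggregate traffic. The operator must act before the rest of the day is known, so the basic question is how much flatness is lost to uncertainty.

The existing answer is due to Gan \emph{et al.} \cite{gan}, and was brought to cellular networks by Zhou and Chen \cite{zhou}. Their shrinking horizon algorithm replans the rest of the day in every slot, with the future replaced by its forecast. Over $T$ slots, short-memory prediction errors of size $\sigma$ add order $\sigma^2\ln T/T$ to its traffic variance. This is proved under the \emph{valley-filling assumption}: at every slot, some feasible schedule makes the entire remaining forecast exactly flat. The assumption makes the closed loop linear. It also excludes the situations in which flexibility is scarce, such as a base traffic peak that cannot be leveled or a deadline that forces traffic into a busy period. Chen \emph{et al.} \cite{chen} identify its removal as an important open challenge. Zhou and Chen retain it because the general case resisted analysis \cite[Remark 4]{zhou}.

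In this paper we determine the price of uncertainty without this assumption. In general the offline optimum fills several valleys, each to its own water level. Their number, positions and levels are all random. Let $\Kb$ be their expected number and $w=T/\Kb$ their mean width. Our main result (Theorem~\ref{thm:main}) is an online algorithm whose expected gap to the offline optimum is
\[
O\Big(\sigma^2\,\frac{\ln(ew)}{w}\Big).
\]
Thus the valley-filling rate holds for every pattern of deadlines, once the horizon is replaced by the mean valley width. No nondegeneracy condition is needed. For independent inputs the algorithm runs in pseudopolynomial time (Theorem~\ref{thm:time}). If $N$ DAs of known volume also have individual rate limits, a similar bound holds with $N$ in place of $\Kb$ (Theorem~\ref{thm:limits}).

We then prove three negative results. The bound is optimal up to a constant for every number of valleys up to $T/2$ (Theorem~\ref{thm:worst}). Under white noise, it is optimal up to a factor $O(\ln^2(ew))$ on \emph{every} instance whose valleys are not made up almost entirely of isolated slots (Theorem~\ref{thm:inst}). Finally, a new algorithm is necessary: the shrinking horizon algorithm can lose a factor of order $T/\ln T$ with one DA and one valley (Theorem~\ref{thm:mpc}).

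The idea is as follows. The offline water levels can be described accurately by $O(\Kb\ln(ew))$ bits, and an operator who knew them could schedule almost optimally in real time. Our operator guesses them. The guess is right with a probability $\rho$ that may be exponentially small. However, Gaussian noise can be moved \emph{causally} into any event of probability $\rho$, at mean squared distance at most $2\ln(1/\rho)$. The operator schedules the moved scenario, for which the guess is right, and convex duality bounds the loss by the squared distance.

Section~\ref{sec:rw} discusses earlier work and the scope of the results, and Section~\ref{sec:model} gives the model. Section~\ref{sec:off} studies the offline solution. Section~\ref{sec:on} presents and analyzes the online algorithm. Section~\ref{sec:lb} contains the lower bounds, and Section~\ref{sec:con} concludes.

\section{Related Work and Issues}\label{sec:rw}

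The closest results are those of \cite{gan,chen,zhou}, all under valley filling. The water-level structure of the offline solution is classical \cite{yds,gtl}. Competitive analysis of speed scaling \cite{yds,bkp} allows arbitrary deadlines, but a constant ratio for the sum of squared loads does not give a vanishing gap in variance. Nakahira \emph{et al.} \cite{nakahira} minimize variance within a class of distributed policies. Lifshits and Setterqvist \cite{lifshits} compare offline and causal smoothing of Brownian motion in a band of constant width.

In online resource allocation, constant or polylogarithmic regret is known in many models, including degenerate ones \cite{jasin,vera,jiang,zhang}. These results concern a fixed set of resource constraints, usually with independent requests. In demand shaping every time interval carries a constraint, and the binding ones change with the scenario. Cetin \emph{et al.} \cite{cetin} allow general correlations, but their benchmark is the best online policy.

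Two ingredients of our proof are borrowed. The first is Talagrand's transportation inequality \cite{talagrand}, whose proof uses the causal Knothe--Rosenblatt map; F\"ollmer's drift \cite{follmer} is its continuous-time counterpart. Moving a sample online into a small set is the subject of \cite{emm,beigi}. The second is the use of dual prices as a compact plan for online allocation, as in \cite{vee}. To our knowledge, it is new to combine the two so that the entropy of the offline prices bounds the regret.

The scope of the results is limited in several ways. We treat continuous-rate interruptible DAs, and do not study the additional cost of the non-interruptible DAs in \cite{zhou}. The operator must know the law of the inputs. Our smoothness assumption on that law is stronger than the second-moment assumption of \cite{gan}, and it excludes integer-valued arrival counts. For correlated inputs the algorithm is explicit, but we claim no bound on its running time. Constants are not optimized.

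\section{System Model and Problem Formulation}\label{sec:model}

Time is divided into slots $t\in\hT=\{1,\dots,T\}$. All randomness comes from a standard Gaussian vector $\xi\in\R^m$, whose law is denoted by $\gamma$ and whose values we call \emph{scenarios}. The coordinates of $\xi$ are revealed in order, a prescribed number at the start of each slot. Norms are Euclidean, $\Phi$ is the standard normal distribution function, and $C$ and $c_0$ denote positive absolute constants that may change from line to line.

\subsection{Non-Deferrable Applications}
Traffic that cannot wait forms the base traffic $b(\xi)\in\R^T$. Its entry $b(t)=b(t;\xi)$ depends only on the coordinates revealed by slot $t$.

\subsection{Deferrable Applications}
DA $n\in\{1,\dots,N\}$ has a known window $W_n=\{t_n^a,\dots,t_n^d\}$. Its volume $P_n(\xi)>0$ depends only on the coordinates revealed by slot $t_n^a$. A schedule $p$ is \emph{feasible} if each $p_n\in\R^T$ is nonnegative, vanishes outside $W_n$, and sums to $P_n$. One DA may stand for all requests that share a window, so random volumes model random arrivals. Slots outside all windows involve no decision, and we assume there are none. Rate limits are added in Section~\ref{sec:limits}.

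\begin{assumption}\label{ass}
There are $\sigma_b,\nu\ge0$ such that, for all scenarios $\xi$ and $\zeta$,
\[
\|b(\xi)-b(\zeta)\|\le\sigma_b\|\xi-\zeta\|,\qquad
\sum_n\frac{(P_n(\xi)-P_n(\zeta))^2}{P_n(\zeta)}\le\nu\|\xi-\zeta\|^2 .
\]
\end{assumption}

\begin{remark}
The mean of $b$ is unrestricted. The causal filter model of \cite{gan,zhou}, with impulse response $f$ and Gaussian innovations of variance $\delta^2$, satisfies the assumption with $\sigma_b=\delta\sum_s|f(s)|$. Independent volumes uniform on $[\underline P,\overline P]$ satisfy it with $\nu=(\overline P-\underline P)^2/(2\pi\underline P)$. In general $\nu$ plays the role of a variance-to-mean ratio.\hfill$\Box$
\end{remark}

\subsection{Problem Formulation}
The aggregate profile is $d=b+\sum_np_n$; unlike \cite{zhou}, we do not divide it by $N$. The offline problem is to minimize
\[
V(d)=\frac1T\sum_{t\in\hT}\Big(d(t)-\frac1T\sum_{s\in\hT}d(s)\Big)^2
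\]
over feasible schedules. Since $\sum_td(t)$ does not depend on the schedule, this is the same as minimizing $\|d\|^2$. Let $p^*$ be an optimal schedule, $d^*$ the unique optimal profile, and $x^*=d^*-b$.

An \emph{online algorithm} chooses the rates in slot $t$ from the coordinates revealed so far and its own randomness, and must be feasible almost surely. Its gap is
\[
G=E[V(d)-V(d^*)]=\tfrac1T E\big[\|d\|^2-\|d^*\|^2\big].
\]
Let $G^*$ be the infimum of $G$ over online algorithms.

Let $\bar x$ be a median of the peak deferrable traffic $\max_tx^*(t)$, or any larger number. Then the event $\hE=\{\max_tx^*(t)\le\bar x\}$ has $\gamma(\hE)\ge1/2$. We measure the prediction error by
\[
\sigma^2=\sigma_b^2+\nu\bar x+\nu^2,
\]
which we assume is positive. The term $\nu\bar x$ corresponds to the variance of one busy slot's worth of requests. If the volumes are known ($\nu=0$), we take $\bar x=\infty$, $\hE=\R^m$, $\nu\bar x=0$ and $\sigma=\sigma_b$.

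\section{Offline Demand Shaping}\label{sec:off}

\subsection{Water Levels and Valleys}
Call a schedule \emph{aligned} with $y\in\R^T$ if $p_n(t)>0$ implies $y(t)=\min_{W_n}y$. The optimality conditions say that $p^*$ is aligned with $d^*$. Define
\[
\mu_n=\min_{W_n}d^*,\qquad \lambda^*(t)=\max\{\mu_n:t\in W_n\},
\]
and call $\lambda^*$ the \emph{water level}. Clearly $\lambda^*\le d^*$, and $\lambda^*\ge\mu_n$ on $W_n$. If $p_n^*(t)>0$, then $d^*(t)=\mu_n=\lambda^*(t)$. Hence
\begin{equation}\label{eq:water}
d^*=\max\{b,\lambda^*\},\qquad \min_{W_n}\lambda^*=\mu_n .
\end{equation}
A slot is \emph{wet} if $x^*(t)>0$, and \emph{dry} otherwise.

Two slots belong to the same \emph{valley} if they have the same water level and no slot between them has a lower one. This is an equivalence relation. Write $\lambda_R^*$ for the level of valley $R$. Let $K$ be the number of valleys, and $\Kb=E[K]$.

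The minimizers of $\lambda^*$ on $W_n$ lie in a single valley $R_n$, to which we \emph{assign} DA $n$. The profile $p_n^*$ is supported in $R_n$. By the definition of $\lambda^*$, every valley is assigned some DA, and so contains a wet slot. In particular $1\le K\le\min\{N,T\}$. A flat $d^*$ has $K=1$. So does any instance in which all DAs share one window, however irregular the base traffic is.

For a valley $R$, let $J_R$ be the maximal interval containing $R$ on which $\lambda^*\ge\lambda_R^*$. These $K$ intervals are components of superlevel sets, so any two are disjoint or nested. They are distinct, because $R$ is the set of minimizers of $\lambda^*$ on $J_R$. A valley $R'$ that meets $J_R$ has $J_{R'}\subseteq J_R$.

The family $\{J_R\}$ determines both the valleys and the assignment. Indeed, $R$ is $J_R$ minus the members properly contained in it, and $J_{R_n}$ is the smallest member containing $W_n$.

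\subsection{Stability}
For feasible $d$ and any $y\in\R^T$, we have the identity
\begin{equation}\label{eq:id}
\|d\|^2-\|d^*\|^2=\|d-y\|^2-\|d^*-y\|^2+2\langle y,d-d^*\rangle .
\end{equation}

\begin{lemma}\label{lem:stab}
The following hold.
\begin{enumerate}
\item[(a)] Every feasible $d$ satisfies $\|d-d^*\|^2\le\|d\|^2-\|d^*\|^2$.
\item[(b)] If a feasible schedule is aligned with $y$, then $\|d\|^2-\|d^*\|^2\le\|d-y\|^2-\|d^*-y\|^2$.
\item[(c)] Let $\tilde p$ be feasible for scenario $\zeta$, with profile $\tilde d$ and with $\sum_n\tilde p_n(t)\le X$ for all $t$. Then $p_n=\tilde p_nP_n(\xi)/P_n(\zeta)$ is feasible for scenario $\xi$, and its profile satisfies
$\|d-\tilde d\|\le(\sigma_b+\sqrt{\nu X})\|\xi-\zeta\|$.
\item[(d)] The map $\xi\mapsto d^*(\xi)$ is $\sqrt2\sigma$-Lipschitz on $\hE$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A schedule aligned with $y$ minimizes $\langle y,d\rangle$ over feasible schedules. So \eqref{eq:id} gives (b), and with $y=d^*$ it gives (a).

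For (c), let $\theta_n=P_n(\xi)/P_n(\zeta)-1$. Then $d-\tilde d=b(\xi)-b(\zeta)+\sum_n\theta_n\tilde p_n$. By the Cauchy--Schwarz inequality in each slot,
\[
\Big\|\sum_n\theta_n\tilde p_n\Big\|^2\le X\sum_{t,n}\theta_n^2\tilde p_n(t)=X\sum_n\theta_n^2P_n(\zeta)\le\nu X\|\xi-\zeta\|^2 .
\]

For (d), let $\zeta\in\hE$ and apply (c) to $\tilde p=p^*(\zeta)$ with $X=\bar x$. The rescaled schedule is aligned with $y=d^*(\zeta)$. The left side of (b) is nonnegative, so
$\|d^*(\xi)-y\|\le\|d-y\|\le(\sigma_b+\sqrt{\nu\bar x})\|\xi-\zeta\|\le\sqrt2\sigma\|\xi-\zeta\|$.
\end{IEEEproof}

\subsection{A Short Description of the Solution}
Fix a precision $\eta\in(0,1]$. For each valley let $\epsilon_R=\eta\sigma/|R|$, and define
\[
\ell_R=\epsilon_R\lceil\lambda_R^*/\epsilon_R\rceil,\qquad \lambda_R=\min\{\ell_{R'}:R'\subseteq J_R\}.
\]
Put $\lambda(t)=\lambda_R$ for $t\in R$. All levels inside $J_R$ are at least $\lambda_R^*$, and every valley $R'$ meeting $W_n$ has $J_{R'}\subseteq J_{R_n}$. Therefore
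\begin{equation}\label{eq:plan}
\lambda_R^*\le\lambda_R\le\lambda_R^*+\epsilon_R,\qquad \lambda_{R_n}=\min_{W_n}\lambda .
\end{equation}
The \emph{plan} $Z(\xi)$ consists of the valleys, the assignment $(R_n)$, and the rounded levels $\lambda$. It takes countably many values. The next bound does not involve the size of the traffic.

\begin{lemma}\label{lem:ent}
Under $\gamma(\cdot\mid\hE)$, the Shannon entropy of the plan satisfies
\[
H(Z)\le20\,\Kb\ln\frac{eT}{\eta\Kb}.
\]
\end{lemma}
\begin{IEEEproof}
Write $E'$ for expectation given $\hE$. By Lemma~\ref{lem:stab}(d), each $d^*(t)$ extends from $\hE$ to a $\sqrt2\sigma$-Lipschitz function on $\R^m$. Let $\bar d(t)$ be the mean of this extension. Its variance is at most $2\sigma^2$ by the Gaussian Poincar\'e inequality, so $E'|d^*(t)-\bar d(t)|\le2\sigma$. Set
\[
s(t)=2+|d^*(t)-\bar d(t)|/\sigma,\qquad S=\sum_ts(t),\qquad\text{so that } E'[S]\le4T .
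\]

The plan is a function of the following description: the number $K$, the family $\{J_R\}$, the first wet slot $t_R$ of each valley, and the integers
$j_R=\ell_R/\epsilon_R-\lceil\bar d(t_R)/\epsilon_R\rceil$. Since $\lambda_R^*=d^*(t_R)$, we have $1+|j_R|\le|R|\,s(t_R)/\eta$.

A family of disjoint or nested intervals is recovered from its multisets of left and right endpoints by matching parentheses. So for given $K$, the intervals and the slots $t_R$ can be chosen in at most $\binom{T+K-1}{K}^2\binom TK\le(2eT/K)^{3K}$ ways. Also $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$. Hence the weights
\[
\omega=2^{-K}\Big(\frac{2eT}K\Big)^{-3K}\prod_R\frac1{3(1+|j_R|)^2}
\]
sum to at most one over all descriptions, and Gibbs' inequality gives $H(Z)\le E'[\ln(1/\omega)]$.

Since $\sum_R|R|=T$ and $\sum_Rs(t_R)\le S$, concavity of the logarithm gives
\[
\ln\frac1\omega\le K\ln6+3K\ln\frac{2eT}K+2K\ln\frac T{\eta K}+2K\ln\frac SK .
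\]
The right side is jointly concave in $(K,S)$. Let $k'=E'[K]\le\min\{T,2\Kb\}$ and $\psi(k)=k\ln(eT/(\eta k))$. Jensen's inequality gives $H(Z)\le10\psi(k')$. On $(0,T]$ the function $\psi$ increases and $\psi(k)/k$ decreases, so $\psi(k')\le2\psi(\Kb)$.
\end{IEEEproof}

\section{Online Demand Shaping Algorithm}\label{sec:on}

\subsection{Online Algorithm}
In this section $\eta=1$. A plan $z$ can be \emph{executed} causally on any scenario $\zeta$. In slot $t$, offer the capacity
\[
c(t)=(\lambda(t)-b(t;\zeta))^+
\]
to the waiting DAs assigned to the valley of $t$. Serve them in earliest deadline first (EDF) order, with ties broken by index. The valleys, assignment and levels used here are those of $z$. Let $A_z$ be the set of scenarios $\zeta$ on which
\begin{enumerate}
\item[(i)] every DA finishes by its deadline;
\item[(ii)] in each valley, the total unused capacity is at most $\sigma$;
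\item[(iii)] $c(t)\le\bar x+\sigma$ for all $t$.
\end{enumerate}

\begin{lemma}\label{lem:succ}
If $\zeta\in\hE$ and $Z(\zeta)=z$, then $\zeta\in A_z$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:water} and \eqref{eq:plan}, $x^*(t)\le c(t)\le x^*(t)+\sigma/|R|$ for $t\in R$. This gives (iii). It also shows that the DAs assigned to $R$ can be completed within the capacities of $R$, since $p^*$ does so.

Then EDF completes them too \cite{horn}. For suppose that $\tau$ is the first missed deadline, and take the longest interval $[s,\tau]$ in which all capacity of $R$ went to DAs due by $\tau$. These DAs and the late one arrived no earlier than $s$. So the demand confined to $[s,\tau]$ exceeds the capacity there, a contradiction. This proves (i).

The unused capacity in $R$ is now $\sum_{t\in R}(c(t)-x^*(t))\le\sigma$, which is (ii).
\end{IEEEproof}

We use Talagrand's inequality \cite{talagrand} in one dimension. If a law $\pi$ on $\R$ has quantile function $F^{-1}$ and $g\sim N(0,1)$, then
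\begin{equation}\label{eq:tal}
E\big[(F^{-1}(\Phi(g))-g)^2\big]\le2D(\pi\,\|\,N(0,1)),
\end{equation}
where $D$ is relative entropy. The following causal form is known \cite{talagrand,beigi}.

\begin{lemma}\label{lem:tr}
Let $A\subseteq\R^m$ be a Borel set with $\gamma(A)>0$. Let $F_i(\cdot\mid\zeta_{<i})$ be the conditional distribution function of coordinate $i$ under $\gamma(\cdot\mid A)$, given the earlier coordinates. For $\xi\sim\gamma$, define recursively
\begin{equation}\label{eq:kr}
\zeta_i=F_i^{-1}\big(\Phi(\xi_i)\mid\zeta_{<i}\big).
\end{equation}
Then $\zeta_i$ depends only on $\xi_1,\dots,\xi_i$, the vector $\zeta$ lies in $A$ almost surely, and $E\|\zeta-\xi\|^2\le2\ln(1/\gamma(A))$.
\end{lemma}
\begin{IEEEproof}
Since $\xi_i$ is independent of $\zeta_{<i}$, the vector $\zeta$ has law $\gamma(\cdot\mid A)$. Apply \eqref{eq:tal} given $\zeta_{<i}$, take expectations, and sum over $i$. By the chain rule, the relative entropies add up to $D(\gamma(\cdot\mid A)\|\gamma)=\ln(1/\gamma(A))$.
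\end{IEEEproof}

Algorithm~\ref{alg} runs a \emph{shadow} system on the transported scenario and copies its decisions to the real one.

\begin{algorithm}[h]
\caption{Shadow Demand Shaping}\label{alg}
Before slot 1, draw an independent scenario $\xi^0\sim\gamma(\cdot\mid\hE)$, solve its offline problem, and set $z=Z(\xi^0)$.

At each slot $t\in\hT$:
\begin{enumerate}
\item Transform the newly revealed coordinates of $\xi$ into coordinates of $\zeta$ by \eqref{eq:kr}, with $A=A_z$.
\item Execute slot $t$ of plan $z$ on scenario $\zeta$, obtaining shadow rates $\tilde p_n(t)$.
\item Serve each DA that has arrived at rate $p_n(t)=\tilde p_n(t)P_n(\xi)/P_n(\zeta)$.
\end{enumerate}
\end{algorithm}

\subsection{Performance Analysis of the Online Algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is online, meets all deadlines almost surely, and has gap
\begin{equation}\label{eq:main}
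G\le C\,\sigma^2\,\frac{\Kb}T\ln\frac{eT}{\Kb}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Condition on the sampled plan $z$, and let $k$ be its number of valleys. By Lemma~\ref{lem:succ},
\begin{equation}\label{eq:mass}
\gamma(A_z)\ge\tfrac12\gamma(Z=z\mid\hE)>0 .
\end{equation}
By Lemma~\ref{lem:tr}, $b(t;\zeta)$ is known in slot $t$ and $P_n(\zeta)$ is known in slot $t_n^a$, so the algorithm is online. Moreover $\zeta\in A_z$ almost surely. By (i), $\tilde p$ is feasible for $\zeta$, and hence $p$ is feasible for $\xi$.

Let $y=\max\{b(\zeta),\lambda\}=b(\zeta)+c$. If $p_n(t)>0$, then $t\in W_n\cap R_n$ and $c(t)>0$. In that case \eqref{eq:plan} gives
\[
y(t)=\lambda_{R_n}=\min_{W_n}\lambda\le\min_{W_n}y .
\]
So $p$ is aligned with $y$. Lemma~\ref{lem:stab}(b), applied in the real scenario $\xi$, gives $\|d\|^2-\|d^*\|^2\le\|d-y\|^2$.

Let $\tilde d$ be the shadow profile. The vector $y-\tilde d\ge0$ is the unused capacity, so $\|y-\tilde d\|^2\le k\sigma^2$ by (ii). By (iii) and Lemma~\ref{lem:stab}(c),
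\[
\|d-\tilde d\|\le\big(\sigma_b+\sqrt{\nu(\bar x+\sigma)}\big)\|\xi-\zeta\|\le2\sigma\|\xi-\zeta\|,
\]
where we used $\nu\le\sigma$. Lemma~\ref{lem:tr} now gives
\[
E\big[\|d-y\|^2\mid z\big]\le2k\sigma^2+16\sigma^2\ln(1/\gamma(A_z)).
\]
Average over $z$. The mean of $k$ is at most $2\Kb$. By \eqref{eq:mass}, the mean of the logarithm is at most $H(Z)+\ln2$. Lemma~\ref{lem:ent} then yields $E\|d-y\|^2\le336\,\sigma^2\Kb\ln(eT/\Kb)$, which proves \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The same schedule is near-optimal for all smooth congestion costs at once. Let $\varphi$ be convex with $L$-Lipschitz derivative. Since $p$ is also aligned with $\varphi'(y)$, expanding at $y$ gives $\sum_t\varphi(d(t))-\sum_t\varphi(d'(t))\le\frac L2\|d-y\|^2$ for every feasible $d'$. So the expected excess cost per slot is at most $L/2$ times the right side of \eqref{eq:main}.\hfill$\Box$
\end{remark}

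\subsection{Computational Complexity}
The set $A_z$ may be exponentially rare, so rejection sampling cannot be used to evaluate \eqref{eq:kr}. For independent inputs we can compute its probability exactly after rounding the data. We take $\bar x$ as given, and count one evaluation of $\Phi$, of an input function, or of an inverse of either as one operation.

\begin{theorem}\label{thm:time}
Suppose in addition that each $b(t)$ and each $P_n$ is a nondecreasing function of a separate coordinate of $\xi$, and that $0<\underline P\le P_n\le\overline P$. Then \eqref{eq:main} is achieved with at most two offline solves in expectation, plus a number of operations polynomial in $T$, $N$ and $(\overline P+\sigma)/\min\{\underline P,\sigma\}$.
\end{theorem}
\begin{IEEEproof}
\emph{Rounding.} Let $\epsilon=\min\{\underline P,\sigma\}/(T+N)$. When executing a plan, round capacities up and volumes down to multiples of $\epsilon$. Define $A_z$ from the rounded execution, with $2\sigma$ in place of $\sigma$ in (ii) and (iii). The roundings total at most $\sigma$, so Lemma~\ref{lem:succ} still holds.

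Rounded volumes stay positive, and zero capacities stay zero. Scale each shadow profile up to volume $P_n(\zeta)$. The resulting schedule is aligned with $y=\max\{b(\zeta),\lambda\}$, has peak at most $\bar x+3\sigma$, and satisfies $\|\tilde d-y\|\le3\sigma\sqrt k$. So the proof of Theorem~\ref{thm:main} applies with a larger constant.

\emph{Reduction to one valley.} Measure traffic in units of $\epsilon$. By (ii), no capacity on $A_z$ exceeds $M=(N\overline P+2\sigma)/\epsilon$. The conditional density in \eqref{eq:kr} is therefore a Gaussian density times a step function with $O(M)$ steps. Each step height is proportional to the probability of $A_z$ with some inputs frozen at given values. This probability is a product over valleys.

Fix a valley and set all other capacities to zero. Give zero weight to capacity values that exceed $M$ or violate (iii). Number the DAs of the valley $1,2,\dots$ in EDF order.

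\emph{Dynamic program.} Consider only the DAs $n\le j$ that arrive in $[s,t]$. Let $U_j(s,t)$ be the sequence whose entry $u\ge0$ is the weight of the following event: these DAs all finish by their deadlines and by the end of slot $t$, and they leave exactly $u$ units of capacity in $[s,t]$ unused. An empty interval gives the unit mass at $0$. The sequence $U_0(s,t)$ is the convolution, written $*$, of the capacity laws.

Let $a=t_j^a$. If $a\notin[s,t]$, then $U_j(s,t)=U_{j-1}(s,t)$. If $a\in[s,t]$ and $t>t_j^d$, then $U_j(s,t)=U_j(s,t_j^d)*U_0(t_j^d+1,t)$.

It remains to treat $s\le a\le t\le t_j^d$. Call slot $r$ a \emph{renewal} if no work of the DAs $n<j$ is carried into it from earlier slots. Let $Y(r,t)$ be the part of $U_{j-1}(r,t)$ with no renewal in $(r,a]$. Splitting at the last renewal in $[s,a]$ and using independence, we get
\[
U_{j-1}(s,t)=\sum_{r=s}^aU_{j-1}(s,r-1)*Y(r,t).
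\]
The term $r=s$ is $Y(s,t)$, so this determines $Y(s,t)$ for $s=a,a-1,\dots,1$.

On the event defining $Y(r,t)$, no capacity is unused before slot $a$. All the unused capacity is thus available to DA $j$, which has the lowest priority and does not affect the others. Hence
\[
U_j(s,t)=\sum_{r=s}^aU_{j-1}(s,r-1)*Y'(r,t),\qquad Y'(r,t)_u=\sum_v\Pr(P_j=v)\,Y(r,t)_{u+v}\quad(u\ge0),
\]
where $P_j$ is the rounded volume. The required probability is $\sum_{u\le2\sigma/\epsilon}U_j(1,T)_u$ for the last $j$. There are $O(NT^2)$ sequences, each of length $O(TM)$.
\end{IEEEproof}

\subsection{Rate Limits}\label{sec:limits}
Now impose known limits $0\le\underline p_n(t)\le p_n(t)\le\overline p_n(t)$, as in \cite{gan,zhou}, on both the online and the offline schedules. The method still applies, with one price per DA as the plan.

\begin{theorem}\label{thm:limits}
Suppose that Assumption~\ref{ass} holds, the volumes are known, and the limits admit a feasible schedule. Let $\Lambda=2+T+N+(\sum_nP_n+E\|b\|)/\sigma$. Then
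\[
G^*\le C\sigma^2\,\frac{N\ln\Lambda}T .
\]
\end{theorem}
\begin{IEEEproof}
Scale so that $\sigma=1$, and let $\alpha=\Lambda^{-2}$. For a scenario $\zeta$, let $p^\circ$ minimize $\|b(\zeta)+\sum_np_n\|^2+\alpha\sum_n\|p_n\|^2$ over feasible schedules. Put $x^\circ=\sum_np_n^\circ$ and $y=b(\zeta)+x^\circ$. For every feasible $p$, first-order optimality gives
$\langle y,x^\circ-\sum_np_n\rangle\le\alpha\sum_n\langle p_n^\circ,p_n\rangle\le1$. Hence, by \eqref{eq:id},
\begin{equation}\label{eq:reg}
\|b(\xi)+x^\circ\|^2-\|d^*(\xi)\|^2\le\|\xi-\zeta\|^2+2 .
\end{equation}

Let $\mu(\zeta)\in\R^N$ be multipliers for the volume constraints. For each $t$, the vector $(p_n^\circ(t))_n$ then minimizes
\begin{equation}\label{eq:slot}
\Big(b(t;\zeta)+\sum_nq_n\Big)^2+\alpha\|q\|^2-2\langle\mu,q\rangle
\end{equation}
over the rate limits of slot $t$. This minimizer is $\alpha^{-1}$-Lipschitz in $\mu$. We may take $\mu_n$ between the smallest and largest values of $y(t)+\alpha p_n^\circ(t)$. Then $\|\mu\|_\infty\le4\Lambda$ on the event $\|b(\zeta)\|\le2\Lambda$, which has probability at least $1/2$. By the pigeonhole principle there is a fixed $\hat\mu$ for which
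\[
A=\{\zeta:\|\mu(\zeta)-\hat\mu\|_\infty\le\Lambda^{-9}\}\quad\text{has}\quad\gamma(A)\ge\tfrac12(9\Lambda^{10})^{-N}.
\]

Transport $\xi$ to $\zeta\in A$ by Lemma~\ref{lem:tr}. In slot $t$, minimize \eqref{eq:slot} with $\hat\mu$ in place of $\mu$. Each resulting proposal $q_n$ is within $\Lambda^{-6}$ of $p_n^\circ(t)$. Serve DA $n$ at the rate nearest to $q_n$ that obeys its limits and leaves a remainder that can be completed. Such a rate exists by induction.

Since $q_n$ already obeys the limits, this step projects the DA's cumulative service onto the interval of values from which completion is possible. That interval contains the cumulative service of $p_n^\circ$. So the cumulative error grows by at most $\Lambda^{-6}$ per slot, and $|p_n(t)-p_n^\circ(t)|\le2\Lambda^{-5}$. Thus $\|\sum_np_n-x^\circ\|\le2\Lambda^{-3}$, which changes $E\|d\|^2$ by at most $1$. Together with \eqref{eq:reg}, this gives $TG\le2\ln(1/\gamma(A))+3\le CN\ln\Lambda$.
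\end{IEEEproof}

\section{Lower Bounds and Examples}\label{sec:lb}

Throughout this section the volumes are known and the noise is white: $b(t)=\bar b(t)+\sigma\xi_t$, with $\xi_t$ revealed in slot $t$. There are no rate limits, except in Remark~\ref{rem:lim}.

\subsection{Worst-Case Optimality}
The harmonic sum below is the gap found in \cite{gan} for the shrinking horizon algorithm. We check that it bounds every online algorithm.

\begin{theorem}\label{thm:worst}
For all integers $1\le k\le T/2$, there is an instance with $N=\Kb=k$ and
$G^*\ge c_0\sigma^2\frac kT\ln\frac{eT}k$.
\end{theorem}
\begin{IEEEproof}
Partition $\hT$ into $k$ windows, each of length at least $\lfloor T/k\rfloor\ge2$. Give each window one DA of volume $P$, and let $\bar b$ be constant. The $k$ levels are independent and have no atoms, so $K=k$ almost surely.

Consider one window, with slots $1,\dots,h$ and mean total traffic $Q$. For an online algorithm let $a_{ts}=E[d(t)\xi_s]$. Causality gives $a_{ts}=0$ for $t<s$. Since $\sum_td(t)=Q+\sigma\sum_s\xi_s$, we have $\sum_{t\ge s}a_{ts}=\sigma$. The inequalities of Bessel and Cauchy--Schwarz give
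\begin{equation}\label{eq:bessel}
\sum_tE[d(t)^2]\ge\sum_t(E[d(t)])^2+\sum_{t,s}a_{ts}^2\ge\frac{Q^2}h+\sigma^2\sum_{j=1}^h\frac1j .
\end{equation}
The offline cost is $Q^2/h+\sigma^2$ plus the expected sum of squared deviations of $d^*$ from its window average. This sum is at most $\sigma^2\|\xi\|^2$, and for each $\xi$ it vanishes once $P$ is large. So its mean tends to zero as $P\to\infty$. For large $P$, each window therefore contributes at least $\frac12\sigma^2\sum_{j=2}^h1/j\ge c_0\sigma^2\ln(eT/k)$ to $TG$.
\end{IEEEproof}

\begin{remark}\label{rem:lim}
In Theorem~\ref{thm:limits}, $N$ cannot be replaced by the number of offline levels. Take $k$ blocks of length $h$, preceded by one noiseless slot. Use rate limits to confine DA $n$ to that slot and block $n$. Choose $\bar b$ so that the mean profile is flat when each DA sends $P/2$ in the first slot and spreads the rest evenly. As $P\to\infty$, $d^*$ is flat with probability tending to one. But $\sum_ta_{ts}=\sigma$ still holds within each block, so the argument above gives $\liminf_{P\to\infty} TG^*\ge\sigma^2(k\sum_{j\le h}1/j-1)$.\hfill$\Box$
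\end{remark}

\subsection{A Lower Bound for Every Instance}
Let $B_R$ be the set of wet slots of valley $R$. Count each valley by the fraction of its wet slots that are immediately followed by another:
\[
\kappa=E\Big[\sum_R\frac{|\{t:\ t\in B_R,\ t+1\in B_R\}|}{|B_R|}\Big]\le\Kb .
\]
For example, if the wet slots of each valley always come in runs of length at least two, then $\kappa\ge\Kb/2$.

\begin{theorem}\label{thm:inst}
For every mean profile $\bar b$, and all windows and volumes with $\kappa>0$,
\[
G^*\ge c_0\,\frac{\sigma^2}T\cdot\frac{\kappa^2}{\Kb\ln(eT/\kappa)} .
\]
\end{theorem}
\begin{IEEEproof}
Scale so that $\sigma=1$. On the set of scenarios with given valleys, assignment and wet slots, $d^*$ is affine. It equals $b(t)$ at dry slots, and
\[
d^*(t)=\frac1{|B_R|}\Big(\sum_{s\in B_R}b(s)+\sum_{n:R_n=R}P_n\Big),\qquad t\in B_R .
\]
Since $d^*$ is Lipschitz, its derivative agrees with that of this affine map almost everywhere on the set. Gaussian integration by parts then gives
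\begin{equation}\label{eq:stein}
\kappa=\sum_{t<T}E\Big[\frac{\partial d^*(t)}{\partial\xi_{t+1}}\Big]=\sum_{t<T}E\big[\xi_{t+1}(d^*(t)-d(t))\big]
\end{equation}
for every online profile $d$, because $d(t)$ is independent of $\xi_{t+1}$. By conditioning on its private randomness, we may assume that the algorithm is deterministic.

Let $Z$ be the plan of the \emph{real} scenario at precision $\eta$, and let $y=\max\{b,\lambda\}$. By \eqref{eq:water} and \eqref{eq:plan}, $\|y-d^*\|\le\eta\sqrt T$. Replacing $d^*$ by $y$ therefore changes the right side of \eqref{eq:stein} by at most $\eta T$.

Now $y(t)-d(t)$ is a function of $(Z,\xi_1,\dots,\xi_t)$. Let $v_t=E[\xi_{t+1}\mid Z,\xi_1,\dots,\xi_t]$. By \eqref{eq:tal}, a law with mean $v$ has relative entropy at least $v^2/2$ with respect to $N(0,1)$. The chain rule for the laws $\gamma(\cdot\mid Z=z)$ thus gives $\sum_tE[v_t^2]\le2H(Z)$. By Cauchy--Schwarz and Lemma~\ref{lem:stab}(a),
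\[
\kappa\le\sum_{t<T}E[v_t(y(t)-d(t))]+\eta T\le\sqrt{2H(Z)}\big(\sqrt{TG}+\eta\sqrt T\big)+\eta T .
\]
Lemma~\ref{lem:ent} applies with $\hE=\R^T$ and implies $H(Z)\le20T/\eta$. Hence $\kappa\le\sqrt{2H(Z)TG}+8\sqrt\eta\,T$. Choosing $\eta=(\kappa/(16T))^2$ gives $TG\ge\kappa^2/(8H(Z))$. For this $\eta$, Lemma~\ref{lem:ent} and $\kappa\le\Kb\le T$ give $H(Z)\le C\Kb\ln(eT/\kappa)$.
\end{IEEEproof}

Suppose that $\kappa$ is at least a fixed fraction of $\Kb$. Then Theorems~\ref{thm:main} and \ref{thm:inst} place $G^*$ between constant multiples of $\sigma^2/(w\ln(ew))$ and $\sigma^2\ln(ew)/w$, where $w=T/\Kb$. Both $\kappa$ and $\Kb$ can be estimated by solving offline problems alone.

\subsection{Failure of the Shrinking Horizon Algorithm}
When no further DAs are expected, the algorithm of \cite{gan,zhou} acts as follows. In slot $t$ it solves the offline problem for the remaining volume, with $b(s)$ replaced by $\bar b(s)$ for $s>t$. It then applies the rates found for slot $t$.

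\begin{theorem}\label{thm:mpc}
Let $\bar b$ be constant, and let there be one DA, with window $\hT$ and volume $\sigma T/10$. Then $G^*\le C\sigma^2\ln(eT)/T$, whereas the shrinking horizon algorithm has $\liminf_{T\to\infty}G\ge\sigma^2/200$.
\end{theorem}
\begin{IEEEproof}
The first claim is Theorem~\ref{thm:main} with $K=1$.

Suppose that volume $Q$ remains in slot $t<T$. The shrinking horizon algorithm serves at least $\min\{Q,(\bar b-b(t))^+\}$. Otherwise its plan would leave slot $t$ below $\bar b$ and raise a later slot above $\bar b$, which is not optimal. So the DA finishes in the first half of the horizon whenever $\sum_{t\le T/2}(-\xi_t)^+\ge T/10$. Since $E[(-\xi_t)^+]=1/\sqrt{2\pi}>1/5$, this has probability tending to one.

On the other hand, $E[x^*(t)]=\sigma/10$ for every $t$, by symmetry. Therefore $\sum_{t>T/2}E[d^*(t)-d(t)]\ge(1-o(1))\sigma T/20$. By Lemma~\ref{lem:stab}(a) and Cauchy--Schwarz, $TG\ge E\|d-d^*\|^2\ge(1-o(1))\sigma^2T/200$.
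\end{IEEEproof}

Thus the bounds of \cite{gan} and \cite[Theorem 5]{zhou} become false if the valley-filling assumption is simply dropped. A mean forecast hides the future dips in the base traffic, so the algorithm spends its flexibility too early.

\section{Conclusion}\label{sec:con}

We have shown that, for interruptible DAs with arbitrary deadlines, the price of uncertainty is $O(\sigma^2\ln(ew)/w)$, where $w$ is the mean width of the offline valleys. This rate is optimal in the worst case. Under white noise it is nearly optimal instance by instance, unless the valleys consist almost entirely of isolated slots. Replanning against a mean forecast does not attain the rate, while a fixed plan combined with causal transport does. It remains open to find an efficient implementation for correlated inputs, to treat discrete or heavy-tailed arrivals, and to close the logarithmic gap for individual instances.

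\begin{thebibliography}{99}
\bibitem{gan} L.~Gan, A.~Wierman, U.~Topcu, N.~Chen, and S.~H. Low. Real-time deferrable load control: Handling the uncertainties of renewable generation. \emph{Proc. ACM e-Energy}, pages 113--124, 2013.
\bibitem{zhou} X.~Zhou and L.~Chen. Demand shaping in cellular networks. arXiv:1707.02503, 2017.
\bibitem{chen} N.~Chen, L.~Gan, S.~H. Low, and A.~Wierman. Distributional analysis for model predictive deferrable load control. arXiv:1403.6887, 2014.
\bibitem{yds} F.~Yao, A.~Demers, and S.~Shenker. A scheduling model for reduced CPU energy. \emph{Proc. IEEE FOCS}, 1995.
\bibitem{gtl} L.~Gan, U.~Topcu, and S.~H. Low. Optimal decentralized protocol for electric vehicle charging. \emph{IEEE Transactions on Power Systems}, 28(2), 2013.
\bibitem{bkp} N.~Bansal, T.~Kimbrel, and K.~Pruhs. Speed scaling to manage energy and temperature. \emph{Journal of the ACM}, 54(1), 2007.
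\bibitem{nakahira} Y.~Nakahira, A.~Ferragut, and A.~Wierman. Minimal-variance distributed deadline scheduling. arXiv:2004.12280, 2020.
\bibitem{lifshits} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Processes and their Applications}, 125(2), 2015.
\bibitem{jasin} S.~Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research}, 62(5), 2014.
\bibitem{vera} A.~Vera and S.~Banerjee. The Bayesian prophet: A low-regret framework for online decision making. arXiv:1901.05028, 2019.
\bibitem{jiang} J.~Jiang, W.~Ma, and J.~Zhang. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996, 2022.
\bibitem{zhang} J.~Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.
\bibitem{cetin} S.~Cetin, Y.~Chen, and D.~A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.
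\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3):587--600, 1996.
\bibitem{follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.
\bibitem{emm} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. \emph{Proc. ACM-SIAM SODA}, 2020.
\bibitem{beigi} S.~Beigi, O.~Etesami, M.~Mahmoody, and A.~Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
\bibitem{vee} E.~Vee, S.~Vassilvitskii, and J.~Shanmugasundaram. Optimal online assignment with forecasts. \emph{Proc. ACM EC}, 2010.
\bibitem{horn} W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly}, 21(1):177--185, 1974.
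\end{thebibliography}

\end{document}
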